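# The limits of kernel methods on Hadamard matrices: beyond the square root

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Descent, Support Vector Machines and other kernel methods predict with a linear combination of the expanded training instances. When the targets are the columns of an $n\times n$ Hadamard matrix, such an algorithm needs $\sqrt n$ instances to classify everything correctly. Dereziński and Warmuth recorded the conjecture that this bound is tight for Hadamard matrices. We disprove it. For every large power of two $n$ there is a Hadamard matrix that requires $n^{3/5-o(1)}$ instances, whichever kernel is used. In particular, its sign-rank exceeds Forster's spectral bound by a power of $n$.

The proof rests on a random construction of exact Hadamard matrices in which every $s\times s$ submatrix has spectral norm at most $(ns)^{1/4}n^{o(1)}$. These matrices obey a robust uncertainty principle up to sparsity $n^{1-o(1)}$, where orthogonality alone gives $\sqrt n$. They also yield equiangular tight frames with the restricted isometry property of nearly optimal order.

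## 1 Introduction

A square $\pm1$ matrix $\mathbf H$ of order $n$ describes $n$ learning problems. Its rows are the instances, and each column assigns labels to them (Figure 1). The learner sees $k$ rows labeled by one column and then predicts on all rows. Its loss is averaged over rows and columns. This paper is about *Hadamard matrices*, those with $\mathbf H\mathbf H^\top=n\mathbf I$, so that the targets are exactly uncorrelated.

$$
\begin{pmatrix}
+1&-1&-1&-1\\ -1&+1&-1&-1\\ -1&-1&+1&-1\\ -1&-1&-1&+1
\end{pmatrix}
$$

**Figure 1:** A symmetric Hadamard matrix with unit diagonal. Each column is a target on four instances.

Regularizing with $\|\mathbf w\|_2^2$ puts the weight vector in the span of the training instances. The matrix of all predictions then has rank at most $k$, even after the instances are expanded by a feature map. So the learner makes mistakes until $k$ reaches the *sign-rank* of $\mathbf H$, the least rank of a real matrix with the same signs.

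Forster proved that every Hadamard matrix has sign-rank at least $\sqrt n$ [For02]. Dereziński and Warmuth [DW14, Section 3] state the conjecture that $\sqrt n$ instances is the right answer for Hadamard matrices. To get their stronger lower bound they give up orthogonality and use independent random entries. We show that orthogonality is compatible with much greater hardness. For suitable Hadamard matrices the average loss is $\Omega(1/k)$ for all $k$ up to $n^{3/5-o(1)}$.

Our matrices are random. The result refutes the conjecture for Hadamard matrices in general, and makes no claim about Sylvester's matrix or any other explicit family.

**Sparse vectors**

Sylvester's matrix of order $n=4^j$ contains a constant $\sqrt n\times\sqrt n$ submatrix. It therefore maps a vector with $\sqrt n$ nonzero entries to another such vector. We show that low sign-rank forces a weak form of this behavior. We then construct Hadamard matrices that avoid it: if $\mathbf w$ has $s$ nonzero entries, then any $s$ coordinates of $\mathbf{Hw}$ carry at most a fraction $\sqrt{s/n}\cdot n^{o(1)}$ of its squared norm.

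The construction enlarges a Hadamard matrix in many small steps. Each step takes a Kronecker product and applies an independent random change of basis in every block. The bases are chosen so that all entries remain $\pm1$.

**Related work**

For the square loss, every Hadamard matrix gives a linear lower bound [WV05]. That result was extended to rotation invariant neural networks in [WKA21]. Losses that only penalize wrong signs behave differently. The spectral bounds of [For02, FS06] stop at $\sqrt n$; see [AMY16] on the limits of this method. For Sylvester's matrix, rank $n^{o(1)}$ already gets all but any fixed fraction of the signs right [AW17, BHKR26].

The linear bound of [DW14] counts sign patterns, following [AFR85]. That argument needs far more randomness than our construction, which uses fewer than $n$ random bits. We know of no earlier bound $n^{1/2+c}$, with $c>0$, on the sign-rank of any family of Hadamard matrices.

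Cancellation on sets of size below $\sqrt n$ is studied under the name of two-source extraction [Bou05]. Explicit extractors are now known for sets of size $n^\epsilon$ [Lew26, Li26], but they are not required to be orthogonal. For Paley matrices the square-root size has recently been passed [Pal26], though we know of no estimate for them comparable to ours. Equiangular tight frames were proposed as restricted isometries beyond the square-root sparsity in [BFMW13], and a conditional result for the Paley frame appears in [BMM17].

We use several known ideas. Hadamard matrices were built from mutually unbiased product bases in [MW12]. Unbiased bases were used to spread out vectors in [Ind07], and their fourth moment bound is standard [WYM09]. Our union bound uses Maurey's sampling argument, as does [RV08]. The comparison of many large singular values with the behavior on small sets is related to [ABS10].

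**Outline**

Section 2 fixes notation and states the two published results that we need. Section 3 states the main theorems and derives the loss bound from a bilinear inequality. Section 4 constructs Hadamard matrices satisfying that inequality. Section 5 lists open problems.

## 2 Notations

Let $\mathbf Z$ have the $n$ expanded instances as its rows, and let $\widehat{\mathbf Z}$ consist of the $k$ training rows. The expansion may depend on $\mathbf H$. As in [DW14], the expansion and the training rows are the same for all targets. The weight vectors for the $n$ targets form a matrix $\widehat{\mathbf Z}^\top\mathbf C$. Hence the *prediction matrix* $\mathbf P=\mathbf Z\widehat{\mathbf Z}^\top\mathbf C$ has rank at most $k$.

The average loss is $n^{-2}\sum_{x,y}L(P_{xy},H_{xy})$. A *mistake* is an entry with $P_{xy}H_{xy}\le0$.

**Definition 1** ([DW14]) *A non-negative loss is $C$-regular if each mistake costs at least $C$.*

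The square, hinge and base-2 logistic losses are 1-regular.

We write $\circ$ for the entrywise product and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The spectral and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$, and $\log$ has base 2. For any finite family of vectors $\mathbf a_j$,

$$
\sum_j\|\mathbf a_j\|_{4/3}^2\le\Big(\sum_j\|\mathbf a_j\|_1^2\Big)^{1/2}\Big(\sum_j\|\mathbf a_j\|_2^2\Big)^{1/2},\tag{1}
$$

$$
\sum_j\|\mathbf a_j\|_{4/3}^2\le\Big\|\Big(\sum_j\mathbf a_j\circ\mathbf a_j\Big)^{1/2}\Big\|_{4/3}^2 .\tag{2}
$$

The first follows from $\|\mathbf a\|_{4/3}^2\le\|\mathbf a\|_1\|\mathbf a\|_2$ and Cauchy–Schwarz. The second, where the root is taken entrywise, is Minkowski's inequality.

**Definition 2** *A Hadamard matrix $\mathbf H$ of order $n$ is $\Gamma$-spread if for all $\mathbf v,\mathbf w\in\mathbb R^n$,*

$$
|\mathbf v^\top\mathbf H\mathbf w|\le\Gamma n^{1/4}\big(\|\mathbf v\|_2\|\mathbf w\|_{4/3}+\|\mathbf v\|_{4/3}\|\mathbf w\|_2\big).\tag{3}
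$$

Taking $\mathbf w=\mathbf e_1$ and $\mathbf v=\mathbf{He}_1$ shows that $\Gamma\ge1/2$ is necessary. A constant $\sqrt n\times\sqrt n$ submatrix forces $\Gamma\ge n^{1/8}/2$.

**Theorem 3** ([For02]) *Let $\mathbf u_1,\dots,\mathbf u_m\in\mathbb R^k$, with $m\ge k$, be such that every $k$ of them are linearly independent. There is an invertible linear map whose images of these vectors, scaled to unit length, satisfy $\sum_x\mathbf u_x\mathbf u_x^\top=\frac mk\mathbf I$.*

Two orthonormal bases of $\mathbb R^q$ are *unbiased* if every inner product between them is $\pm q^{-1/2}$.

**Theorem 4** ([CCKS97]) *If $q\ge4$ is a power of four, then $\mathbb R^q$ has $q/2+1$ pairwise unbiased orthonormal bases.*

## 3 Main Result

The parameter $\Gamma$ can be brought within a factor $n^{o(1)}$ of its lower limit.

**Theorem 5** *For every sufficiently large power of two $n$ there is a symmetric Hadamard matrix of order $n$ that is $\Gamma$-spread with*

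$$\Gamma=2^{O(\sqrt{\log n\,\log\log n})}.$$

*If $n$ is a power of four, all its diagonal entries can be taken to be $+1$.*

We prove this in Section 4. The next theorem shows that such a matrix is hard to learn.

**Theorem 6** *Let $\mathbf H$ be a $\Gamma$-spread Hadamard matrix of order $n$, where $1\le\Gamma\le n^{1/8}/6$, and let*

$$1\le k<\frac{n^{3/5}}{8\Gamma}.$$

*Then every matrix of rank at most $k$ makes more than $n^2/(32k)$ mistakes. Consequently, any algorithm that predicts with linear combinations of $k$ expanded instances has average loss at least $C/(32k)$ for every $C$-regular loss.*

The idea is to rescale the predictions and take their absolute values. Low rank makes the fourth moment of the singular values of this new matrix large. Agreement in sign with $\mathbf H$ makes its rows and columns approximately sparse, and then (3) makes the same moment small.

**Proof** Suppose that $\mathbf P$ has rank at most $k$ and makes at most $n^2/(32k)$ mistakes.

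*Normalization.* Put $m=n/2$ and $\ell=m/(8k)$. By Markov's inequality, we can keep $m$ rows and $m$ columns that each contain at most $\ell$ mistakes. We continue to write $\mathbf H$ for the resulting submatrix. It satisfies (3) and $\|\mathbf H\|\le\sqrt n$.

Factor $P_{xy}=\mathbf u_x\cdot\mathbf z_y$ in $\mathbb R^k$. A small perturbation creates no new mistakes, so we may assume that the $\mathbf u_x$ are in general position and the $\mathbf z_y$ are nonzero. Apply the map of Theorem 3 to the $\mathbf u_x$ and its inverse transpose to the $\mathbf z_y$. Then scale all vectors to unit length. This preserves the signs of the entries $F_{xy}=\mathbf u_x\cdot\mathbf z_y$.

Let $\Pi_{xj}=\frac km\,\mathbf u_x\cdot\mathbf u_j$. The identity $\sum_j\mathbf u_j\mathbf u_j^\top=\frac mk\mathbf I$ gives, for all $x$ and $y$,

$$
\boldsymbol\Pi\mathbf F=\mathbf F,\qquad \sum_j\Pi_{xj}^2=\frac km,\qquad \sum_jF_{jy}^2=\frac mk .\tag{4}
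$$

Define $G_{xy}=|F_{xy}|$ and $\mathbf A=\mathbf H\circ\mathbf F$. Then $\mathbf G=\mathbf A+2\mathbf E$, where $\mathbf E$ has entries in $[0,1]$ and is supported on the mistakes. All row and column sums of $\mathbf E$ are at most $\ell$, so $\|\mathbf E\|\le\ell$ and $\|\mathbf E\|_F^2\le m\ell$.

Let $\mathbf u^{(i)},\mathbf z^{(i)}\in\mathbb R^m$ list the $i$-th coordinates of the $\mathbf u_x$ and of the $\mathbf z_y$. By Cauchy–Schwarz,

$$
\mathbf v^\top\mathbf A\mathbf w=\sum_{i=1}^k(\mathbf v\circ\mathbf u^{(i)})^\top\mathbf H(\mathbf w\circ\mathbf z^{(i)})\le\sqrt n\,\|\mathbf v\|_2\|\mathbf w\|_2 .
$$

It follows that

$$
\lambda:=\|\mathbf G\|\le\sqrt n+2\ell\le2\max\{\sqrt n,\;m/k\}.\tag{5}
$$

*The fourth moment is large.* Let $S=\|\mathbf G^\top\mathbf G\|_F^2$. The matrix $\mathbf F$ has at most $k$ nonzero singular values, and $\|\mathbf F\|_F^2=m^2/k$. Therefore

$$
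S\ge\|\mathbf F^\top\mathbf F\|_F^2\ge\frac{\|\mathbf F\|_F^4}{k}=\frac{m^4}{k^3}.\tag{6}
$$

On the other hand, $\|\mathbf E^\top\mathbf E\|_F^2\le m\ell^3\le S/512$. Hölder's inequality for Schatten norms gives

$$\langle\mathbf E,\mathbf G\mathbf G^\top\mathbf G\rangle\le(S/512)^{1/4}S^{3/4}\le S/4.$$

Since $S=\langle\mathbf A+2\mathbf E,\mathbf G\mathbf G^\top\mathbf G\rangle$, we obtain

$$
S\le2\langle\mathbf A,\mathbf G\mathbf G^\top\mathbf G\rangle.\tag{7}
$$

*The matrix $\mathbf A$ is small on sparse vectors.* Define $\mu>0$ by $\mu^2=\lambda\sqrt{k/m}$. We claim that for all $\mathbf v,\mathbf w$,

$$
|\mathbf v^\top\mathbf A\mathbf w|\le\Gamma n^{1/4}\big(\mu\|\mathbf v\|_2+\|\mathbf v\|_{4/3}\big)\|\mathbf w\|_2 .\tag{8}
$$

Unlike (3), this inequality is useful when only $\mathbf v$ is sparse. The sparsity on the other side will come from the rows of $\mathbf F$.

Let $\mathbf p_j$ be column $j$ of $\boldsymbol\Pi$, and let $\mathbf f_j$ be row $j$ of $\mathbf F$. From $\mathbf F=\boldsymbol\Pi\mathbf F$ we get

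$$
\mathbf v^\top\mathbf A\mathbf w=\sum_j(\mathbf v\circ\mathbf p_j)^\top\mathbf H(\mathbf w\circ\mathbf f_j).\tag{9}
$$

By (4) and (2),

$$
\sum_j\|\mathbf v\circ\mathbf p_j\|_2^2=\frac km\|\mathbf v\|_2^2,\qquad
\sum_j\|\mathbf v\circ\mathbf p_j\|_{4/3}^2\le\frac km\|\mathbf v\|_{4/3}^2,\qquad
\sum_j\|\mathbf w\circ\mathbf f_j\|_2^2=\frac mk\|\mathbf w\|_2^2 .
$$

Also, $\|\mathbf w\circ\mathbf f_j\|_1=\sum_yG_{jy}|w_y|$, so $\sum_j\|\mathbf w\circ\mathbf f_j\|_1^2\le\lambda^2\|\mathbf w\|_2^2$. Hence (1) gives

$$
\sum_j\|\mathbf w\circ\mathbf f_j\|_{4/3}^2\le\mu^2\,\frac mk\,\|\mathbf w\|_2^2 .
$$

Apply (3) to each term of (9), and then Cauchy–Schwarz over $j$. The four sums above yield (8).

*The fourth moment is small.* Let $\mathbf g_j$ and $\mathbf w_j$ be the $j$-th columns of $\mathbf G$ and $\mathbf G^\top\mathbf G$. We have

$$
\sum_j\|\mathbf w_j\|_2^2=S,\qquad\sum_j\|\mathbf g_j\|_2^2=\frac{m^2}k,\qquad\sum_j\|\mathbf g_j\|_1^2=\|\mathbf G^\top\mathbf 1\|_2^2\le\lambda^2m .
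$$

By (1), $\sum_j\|\mathbf g_j\|_{4/3}^2\le\mu^2m^2/k$. Now (7), (8) and Cauchy–Schwarz give

$$
S\le2\sum_j\mathbf g_j^\top\mathbf A\mathbf w_j\le4\Gamma n^{1/4}\mu\,\frac m{\sqrt k}\,\sqrt S .
$$

Together with (6), this says that $m/k\le4\Gamma n^{1/4}\mu$. Take fourth powers and use (5):

$$
(m/k)^5\le1024\,\Gamma^4\,n\,\max\{n,\,(m/k)^2\}.
$$

If $m/k>\sqrt n$, this implies $\sqrt n<1024\,\Gamma^4$, contrary to $\Gamma\le n^{1/8}/6$. Otherwise $m/k\le4\Gamma^{4/5}n^{2/5}$. Then $k\ge n^{3/5}/(8\Gamma)$, contrary to the assumption on $k$. □

Combining Theorems 5 and 6 disproves the conjecture and gives a rigidity bound.

**Corollary 7** *For every sufficiently large power of two $n$ there is a Hadamard matrix of order $n$ with sign-rank at least*

$$r=n^{3/5}\,2^{-O(\sqrt{\log n\,\log\log n})}.$$

*For $1\le k<r$, more than $n^2/(32k)$ of its signs must be changed to bring the sign-rank down to $k$.*

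## 4 Random Hadamard matrices

We first describe the small family of bases from which the random choices are made.

**Lemma 8** *Let $Q\ge16$ be a power of 16. There are a finite family $\mathcal B$ of orthogonal $Q\times Q$ matrices and a symmetric orthogonal matrix $\mathbf T$ with the following properties.*

1. *For all $\mathbf B,\mathbf B'\in\mathcal B$, the entries of $\mathbf B^\top\mathbf T\mathbf B'$ are $\pm Q^{-1/2}$. If $\mathbf B=\mathbf B'$, the diagonal entries are positive.*
2. *For $\mathbf B$ uniform in $\mathcal B$ and every $\mathbf z\in\mathbb R^Q$, we have $\mathbb E\|\mathbf B^\top\mathbf z\|_4^4\le\frac{25}Q\|\mathbf z\|_2^4$.*

**Proof** Write $Q=q^2$. Take two disjoint sets $\mathcal B_1,\mathcal B_2$ of $q/4$ bases each from Theorem 4. Let

$$\mathcal B=\{\mathbf B_1\otimes\mathbf B_2:\mathbf B_1\in\mathcal B_1,\ \mathbf B_2\in\mathcal B_2\},$$

and let $\mathbf T$ exchange the two tensor factors. For columns $\mathbf a\otimes\mathbf b$ and $\mathbf a'\otimes\mathbf b'$ of members of $\mathcal B$,

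$$
(\mathbf a\otimes\mathbf b)^\top\mathbf T(\mathbf a'\otimes\mathbf b')=(\mathbf a\cdot\mathbf b')(\mathbf b\cdot\mathbf a')=\pm1/q .
$$

This product is a square when the columns coincide, which proves property 1.

Let $\mathbf M$ be a positive semidefinite $q\times q$ matrix with trace 1. For each basis, consider the space of traceless matrices that are diagonal in it. Unbiased bases give orthogonal spaces. By Bessel's inequality, summing over all vectors $\mathbf a$ of all bases in $\mathcal B_1$,

$$
\sum_{\mathbf a}(\mathbf a^\top\mathbf M\mathbf a-1/q)^2\le\|\mathbf M\|_F^2\le1 .
$$

Thus the sum of $(\mathbf a^\top\mathbf M\mathbf a)^2$ over one random basis has expectation at most $4/q+1/q=5/q$. The same holds for $\mathcal B_2$.

View $\mathbf z$ as a $q\times q$ matrix $\mathbf R$, so that the entries of $\mathbf B^\top\mathbf z$ are $\mathbf a^\top\mathbf R\mathbf b$. Use the bound first with $\mathbf M$ proportional to $\mathbf R^\top\mathbf a\mathbf a^\top\mathbf R$, and then with $\mathbf M$ proportional to $\mathbf R\mathbf R^\top$:

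$$
\mathbb E\sum_{\mathbf a,\mathbf b}(\mathbf a^\top\mathbf R\mathbf b)^4\le\frac5q\,\mathbb E\sum_{\mathbf a}(\mathbf a^\top\mathbf R\mathbf R^\top\mathbf a)^2\le\frac{25}{q^2}\|\mathbf R\|_F^4 .\qquad\square
$$

**One step of the construction**

Let $\sqrt N\,\mathbf U$ be a symmetric Hadamard matrix of order $N$. Choose $\mathbf B_1,\dots,\mathbf B_N$ independently and uniformly from $\mathcal B$, and let $\mathbf D$ be the block diagonal matrix with these blocks. Define

$$
\mathbf U'=\mathbf D^\top(\mathbf U\otimes\mathbf T)\,\mathbf D.\tag{10}
$$

This matrix is symmetric and orthogonal, and its block $(x,y)$ is $U_{xy}\mathbf B_x^\top\mathbf T\mathbf B_y$. By Lemma 8, $\sqrt{NQ}\,\mathbf U'$ is a Hadamard matrix for every outcome of the random choices. A positive diagonal is preserved.

We regard $\mathbf w\in\mathbb R^{NQ}$ as $N$ blocks $\mathbf w_x\in\mathbb R^Q$ with entries $w_{x,a}$. We abbreviate $\mathbf U\otimes\mathbf I$ to $\mathbf U$ and $\mathbf I\otimes\mathbf T$ to $\mathbf T$. For $\eta>0$ define

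$$
\begin{aligned}
K&=\big\{\mathbf w:\ \|\mathbf w\|_2\le1,\ \ \|\mathbf w\|_{4/3}\le\eta(NQ)^{1/4}\big\},\\
K_{\rm b}&=\Big\{\mathbf w:\ \|\mathbf w\|_2\le1,\ \ \Big(\sum_x\|\mathbf w_x\|_2^{4/3}\Big)^{3/4}\le\eta N^{1/4}\Big\}.
\end{aligned}
$$

Roughly, vectors in $K$ occupy a fraction $\eta^4$ of the coordinates, and vectors in $K_{\rm b}$ occupy the same fraction of the blocks. Also put

$$
\|\mathbf z\|_*=\max_{\mathbf v\in K_{\rm b}}\langle\mathbf v,\mathbf z\rangle,\qquad\omega(\mathbf w)=\|\mathbf w\|_1/\sqrt N .
$$

The key lemma replaces a test vector in $K$ by one in $K_{\rm b}$. The multiplicative loss is only polylogarithmic, and $Q$ appears only in the additive term. Below, $n$ is the order of the final matrix.

**Lemma 9** *Let $n\ge NQ$ be a power of two, and fix $\mathbf U$. Let $\Lambda=c\log^2n$ for a sufficiently large absolute constant $c$. With probability at least $1-(1+\log n)^2/n$ over $\mathbf D$, the following holds for all $\eta>0$, $\mathbf v\in K$ and $\mathbf w\in\mathbb R^{NQ}$:*

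$$
\langle\mathbf v,\mathbf D^\top\mathbf U\mathbf w\rangle\le\Lambda\big(\|\mathbf U\mathbf w\|_*+Q\log n\cdot\omega(\mathbf w)\big).
$$

**Proof** By homogeneity assume $\omega(\mathbf w)=1$. Put $\mathbf z=\mathbf U\mathbf w$ and $\mathbf y=\mathbf D^\top\mathbf z$. Then $|y_{x,a}|\le\|\mathbf z_x\|_2\le1$. Throughout, $\tau\le\sigma$ range over the powers of two in $[1/n,1]$.

*A small set of approximations.* The vector $\mathbf z$ is a convex combination of the columns of $\pm\sqrt N\,(\mathbf U\otimes\mathbf I)$. There are at most $2n$ such columns, and their entries lie in $[-1,1]$. Let $\mathcal N_\tau$ be the set of all averages of

$$t=\lceil32\,Q\,\tau^{-2}\ln(4n)\rceil$$

of them, with repetition allowed. This set has at most $(2n)^t$ elements and does not depend on $\mathbf D$ or $\mathbf w$.

Sample $t$ columns independently according to the convex combination. By Hoeffding's inequality, a given coordinate of their average differs from that of $\mathbf z$ by more than $\tau/(4\sqrt Q)$ with probability at most $1/(2n)$. Hence some $\tilde{\mathbf z}\in\mathcal N_\tau$ satisfies

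$$
\|\tilde{\mathbf z}_x-\mathbf z_x\|_2\le\tau/4\quad\text{for all }x.\tag{11}
$$

*The good event.* Fix $\tau,\sigma$ and any $\tilde{\mathbf z}\in\mathcal N_\tau$. Let

$$X=\{x:\ 3\sigma/4\le\|\tilde{\mathbf z}_x\|_2\le9\sigma/4\}.$$

For $x\in X$, let $Y_x$ count the entries of $\mathbf B_x^\top\tilde{\mathbf z}_x$ with absolute value at least $3\tau/4$. The $Y_x$ are independent and lie in $[0,Q]$. By Lemma 8 and Markov's inequality, $\mathbb EY_x\le2025(\sigma/\tau)^4/Q$.

Since $e^{Y_x/Q}\le1+2Y_x/Q$, for every $b>0$ we have

$$\Pr\Big[\sum_xY_x\ge2\sum_x\mathbb EY_x+Qb\Big]\le e^{-b}.$$

Take $b=b_\tau=(t+1)\ln(2n)$ and a union bound over $\tau,\sigma,\tilde{\mathbf z}$. With the probability stated in the lemma, all these choices satisfy

$$
\sum_{x\in X}Y_x\le4050\Big(\frac\sigma\tau\Big)^4\frac{|X|}Q+Qb_\tau.\tag{12}
$$

Note that $Qb_\tau=O(Q^2\tau^{-2}\log^2n)$. From now on assume that this event occurs.

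*Grouping the entries by size.* The entries with $|y_{x,a}|<1/n$ contribute at most 1 to $\langle\mathbf v,\mathbf y\rangle$. Every other entry belongs to one of the $O(\log^2n)$ classes

$$
\mathcal C=\{(x,a):\ \tau\le|y_{x,a}|<2\tau,\ \ \sigma\le\|\mathbf z_x\|_2<2\sigma\}.
$$

Fix a nonempty class, and let $M$ be the number of blocks with $\|\mathbf z_x\|_2\ge\sigma/2$. Choose $\tilde{\mathbf z}$ as in (11). Then $|X|\le M$, and every member of $\mathcal C$ is counted on the left side of (12). So $\mathcal C$ splits into parts $\mathcal C'$ and $\mathcal C''$ with

$$
|\mathcal C'|\le4050(\sigma/\tau)^4M/Q,\qquad|\mathcal C''|\le Qb_\tau+1 .
$$

Because $\|\mathbf v\|_2\le1$, the part $\mathcal C''$ contributes at most $2\tau|\mathcal C''|^{1/2}=O(Q\log n)$.

The restriction of $\mathbf y$ to $\mathcal C'$ has 2-norm at most $2\sigma\sqrt M$, since each $\mathbf B_x$ is orthogonal. Its 4-norm is at most $2\tau|\mathcal C'|^{1/4}\le16\sigma(M/Q)^{1/4}$. By Hölder's inequality and $\mathbf v\in K$, the part $\mathcal C'$ contributes at most

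$$
16\,\sigma\min\{\sqrt M,\ \eta(NM)^{1/4}\}.\tag{13}
$$

The factors of $Q$ have canceled here. Now form the vector whose block $x$ is

$$\min\{M^{-1/2},\ \eta N^{1/4}M^{-3/4}\}\cdot\mathbf z_x/\|\mathbf z_x\|_2$$

on the $M$ blocks above, and zero elsewhere. It lies in $K_{\rm b}$, so

$$\|\mathbf z\|_*\ge\frac\sigma2\min\{\sqrt M,\ \eta(NM)^{1/4}\}.$$

Thus (13) is at most $32\|\mathbf z\|_*$. Summing over the classes proves the lemma. □

**Proof of Theorem 5** We first analyze one step. Suppose that $\sqrt N\,\mathbf U$ is $\Gamma$-spread and that the event of Lemma 9 occurs.

For $\mathbf v',\mathbf w'\in K_{\rm b}$, apply (3) separately to each of the $Q$ positions within the blocks. Cauchy–Schwarz and (2) give $\langle\mathbf w',\mathbf U\mathbf v'\rangle\le2\Gamma\eta$. In other words,

$$
\|\mathbf U\mathbf v'\|_*\le2\Gamma\eta\quad\text{for all }\mathbf v'\in K_{\rm b}.\tag{14}
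$$

By Hölder's inequality, $\omega\le\sqrt Q\,\eta$ on both $K$ and $K_{\rm b}$. An orthogonal map acting within blocks increases $\omega$ by a factor of at most $\sqrt Q$, and it preserves $K_{\rm b}$.

Let $\mathbf v,\mathbf w\in K$. Apply Lemma 9 to $\mathbf v$ and $\mathbf{TDw}$. For some $\mathbf v'\in K_{\rm b}$,

$$
\mathbf v^\top\mathbf U'\mathbf w=\langle\mathbf v,\mathbf D^\top\mathbf U\,\mathbf{TDw}\rangle\le\Lambda\big(\langle\mathbf v',\mathbf{UTDw}\rangle+\eta Q^2\log n\big).
$$

The matrices $\mathbf U$ and $\mathbf T$ are symmetric and commute. So we may apply the lemma again, to $\mathbf w$ and $\mathbf{Tv}'$, and then use (14):

$$
\langle\mathbf v',\mathbf{UTDw}\rangle=\langle\mathbf w,\mathbf D^\top\mathbf U\,\mathbf{Tv}'\rangle\le\Lambda\big(2\Gamma\eta+\eta Q^2\log n\big).
$$

Since $K=-K$, we conclude that $|\mathbf v^\top\mathbf U'\mathbf w|\le\Gamma'\eta$, where

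$$
\Gamma'=2\Lambda^2(\Gamma+Q^2\log n).\tag{15}
$$

Any two unit vectors lie in $K$ for $\eta=(NQ)^{-1/4}(\|\mathbf v\|_{4/3}+\|\mathbf w\|_{4/3})$. Hence $\sqrt{NQ}\,\mathbf U'$ is $\Gamma'$-spread.

Now let $Q$ be the least power of 16 with $\log Q\ge\sqrt{\log n\,\log\log n}$. Write $n=n_0Q^h$, where $n_0<Q$ is a power of two. Start from a Kronecker power of the matrix in Figure 1, with an extra factor $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ if needed to reach order $n_0$. This matrix is symmetric, and it has unit diagonal when $n$ is a power of four. It is $Q^{1/4}$-spread, because its spectral norm is $\sqrt{n_0}$ and $\|\mathbf w\|_2\le\|\mathbf w\|_{4/3}$.

Perform step (10) $h$ times. At each step, apply Lemma 9 conditionally on the earlier choices. All $h$ events occur with probability $1-O(\log^3n/n)$. By (15) and induction, the final matrix is then $\Gamma$-spread with $\Gamma=(4\Lambda^2)^hQ^2\log n$. Finally,

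$$
\log\Gamma=O(h\log\log n+\log Q)=O\big(\sqrt{\log n\,\log\log n}\big).\qquad\square
$$

We record the consequences for sparse vectors.

**Corollary 10** *Let $\mathbf H$ and $\Gamma=n^{o(1)}$ be as in Theorem 5, with $\Gamma\ge1$.*

1. *Every $s\times s$ submatrix of $\mathbf H$ has spectral norm at most $2\Gamma(ns)^{1/4}$.*
2. *If $\mathbf w$ has at most $s$ nonzero entries, then any $s$ coordinates of $\mathbf{Hw}$ carry at most a fraction $4\Gamma^2\sqrt{s/n}$ of $\|\mathbf{Hw}\|_2^2$.*
3. *If $n$ is a power of four, there is an equiangular tight frame of $n$ unit vectors in dimension $(n+\sqrt n)/2$ in which the Gram matrix of any $s$ vectors is within $3\Gamma(s/n)^{1/4}$ of the identity in spectral norm.*

**Proof** A vector with at most $s$ nonzero entries has $\|\mathbf w\|_{4/3}\le s^{1/4}\|\mathbf w\|_2$. So (3) gives part 1. Part 2 follows from it, since $\|\mathbf{Hw}\|_2^2=n\|\mathbf w\|_2^2$.

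For part 3, note that $\mathbf H$ has eigenvalues $\pm\sqrt n$ and trace $n$. Hence $(\mathbf H+\sqrt n\,\mathbf I)/(\sqrt n+1)$ is a multiple of an orthogonal projection of rank $(n+\sqrt n)/2$. Its diagonal entries are 1 and its other entries are $\pm1/(\sqrt n+1)$. It is therefore the Gram matrix of an equiangular tight frame. It differs from $\mathbf I$ by $(\mathbf H-\mathbf I)/(\sqrt n+1)$, and part 1 bounds the submatrices of this difference. □

## 5 Open problems regarding Hadamard matrices

The largest sign-rank of a Hadamard matrix of order $n=2^j$ lies between $n^{3/5-o(1)}$ and $n$. Can it be $n^{1-o(1)}$?

The submatrix bound in Corollary 10 cannot be improved for our construction by a fixed power of $n$ for all $s$. To see this, consider the $d=Q^i$ rows that arise from a single row during the last $i$ steps. Up to sign, a column restricted to these rows is determined by one basis vector from $\mathcal B$ per step. This leaves at most $d^2$ possibilities, so there is a rank-one submatrix with $d$ rows and at least $n/d^2$ columns. For $d$ near $n^{1/3}$, it meets the bound up to a factor $n^{o(1)}$. It would be interesting to find Hadamard matrices whose $s\times s$ submatrices all have norm at most $\sqrt s\,n^{o(1)}$, as for independent signs.

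Our loss bound decreases like $1/k$, whereas independent signs force a constant loss until $k$ is linear in $n$ [DW14]. We do not know whether a Hadamard matrix can force a constant fraction of mistakes at rank $n^{1/2+c}$.

Finally, our matrices can be sampled in polynomial time, but the event in Lemma 9 involves exponentially many conditions. A deterministic construction of $n^{o(1)}$-spread Hadamard matrices remains open.
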